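\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{A short derivation of the two-user equilibria of the linear slowdown arrival game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two users who choose, in a prescribed order, when to enter a processor sharing system with linear slowdown. They have a common desired departure time, and each pays for his travel time and for his squared deviation from that time. Ravner, Haviv and Vu characterised the pure strategy Subgame Perfect and Cournot Nash equilibria of this game. We give a short proof of both characterisations. In terms of the earliness of the first user and the lateness of the second, the two best responses obey the same rule. Adding its two instances gives the Cournot equilibria, and one further scalar minimisation gives the subgame perfect path in closed form. When travel time is free and sharing exactly halves the speed, we follow the original tie-breaking rule. We show that the characterisations fail there without it, and find all the additional equilibrium paths.
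\end{abstract}

\section{Introduction}\label{sec:intro}
A user of a shared road or server has to weigh punctuality against the delay caused by others. Ravner, Haviv and Vu \cite{RHV2016} modelled this choice as a game of ordered arrivals to a system whose speed falls linearly with its occupancy. Their main analytical results, Propositions 4.1 and 4.2 of \cite{RHV2016}, describe the pure equilibria of the sequential and simultaneous games for two users with a common desired departure time. The proofs solve separate quadratic programs for the two users, tabulate the best responses as functions of the arrival times, and then combine the tables region by region. We know of no other proof. Here we derive both results from a single optimality condition, shared by the two users, and the identity
\[
\text{earliness of user 1}+\text{lateness of user 2}=\text{time between the arrivals}.
\]
No fixed point equation has to be solved. The argument also evaluates the leader's arrival time, which in one parameter range is given in \cite{RHV2016} only as a minimiser.

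Models of trip timing under congestion originate with Vickrey \cite{V1969}, and a fluid model with linear slowdown was studied by Mahmassani and Herman \cite{MH1984}. Describing a user by the time he leaves, rather than the time he enters, is an established device for fluid bottlenecks; see Akamatsu et al.\ \cite{AWIH2021} and the references there. We borrow this device. For the present system, Ravner and Nazarathy \cite{RN2017} showed that arrivals and departures determine each other, in their study of the social optimum. From \cite{RHV2016} we keep two observations: the two users have equal travel times, and under a steep slowdown the leader can secure his least possible cost. Everything we use is proved below.

In queueing theory, arrival time games begin with Glazer and Hassin \cite{GH1983} and are surveyed by Haviv and Ravner \cite{HR2021}. A related deterministic game with a common due date was solved by Glazer, Hassin and Ravner \cite{GHR2018}, but its jobs are served one at a time.

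\section{Traffic model}\label{sec:model}
Two users traverse a route of unit length. The speed is $\beta$ for a lone user and $\beta-\alpha$ while both are present, where $0<\alpha<\beta$. (If $\alpha=0$ the users do not interact, and both arrive at $-1/\beta$ in either of the games below.) User $i$ arrives at $a_i$, with $a_1\le a_2$, and departs at $d_i$. Both wish to depart at time $0$, and the cost of user $i$ is
\[
c_i=d_i^2+\gamma(d_i-a_i),\qquad \gamma\ge0 .
\]
Write $y^+=\max\{y,0\}$ and
\[
\tau:=\frac1\beta,\qquad \theta:=\frac{\alpha}{\beta-\alpha},\qquad s:=a_2-a_1,\qquad w:=(\tau-s)^+ .
\]
We call $s$ the gap. Note that $\theta<1$ if and only if $\alpha<\beta/2$.

If $s\ge\tau$ then each user travels alone, for time $\tau$. If $s<\tau$ then user 1 has a distance $\beta w$ left when user 2 enters. They both cover this distance in time $\beta w/(\beta-\alpha)=(1+\theta)w$, and each covers the other $\beta s$ alone, in time $s$. In either case both travel times equal $\tau+\theta w$.

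Let $x_1:=-d_1$ be the earliness of user 1 and $x_2:=d_2$ the lateness of user 2; either may be negative. Since the travel times are equal,
\begin{equation}\label{eq:cost}
x_1+x_2=s,\qquad c_i=\gamma\tau+x_i^2+\gamma\theta w .
\end{equation}
Every point $\mathbf{x}=(x_1,x_2)$ with $x_1+x_2\ge0$ comes from exactly one ordered pair of arrivals, namely
\begin{equation}\label{eq:back}
a_1=-x_1-\tau-\theta w,\qquad a_2=x_2-\tau-\theta w .
\end{equation}

\section{Ordered arrival game}\label{sec:game}
We use the two games of \cite{RHV2016}, in pure strategies. In the simultaneous game each user names a real number, and if user 2 names the smaller one then he enters together with user 1.

\begin{definition}
A Cournot Nash equilibrium (CNE) is a pair $a_1\le a_2$ in which each arrival time minimises its owner's cost, given the time named by the other user.
\end{definition}

In the sequential game user 2 sees $a_1$ before choosing $a_2\ge a_1$.

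\begin{definition}
A Subgame Perfect Nash equilibrium (SPNE) consists of a function $b$ that selects a best response of user 2 to every arrival time of user 1, and a minimiser $a_1$ of $a\mapsto c_1(a,b(a))$. Its path is $(a_1,b(a_1))$.
\end{definition}

If $\alpha=\beta/2$ and $\gamma=0$, then user 2 turns out to be indifferent among all gaps in $[0,\tau]$. The response specified in \cite[Section 4]{RHV2016} for this case is $a_2=a_1+\tau$ whenever $a_1>-2\tau$. We call this the \emph{tie rule}, and impose it in both games. Remark \ref{rem:tie} describes what happens without it.

\section{Two-user game}\label{sec:two}
We start with the best responses. The SPNE are then given in Proposition \ref{prop:SPNE} and the CNE in Proposition \ref{prop:CNE}.

When the other user's arrival is fixed and the order is respected, user $i$ simply chooses the gap $s\ge0$. Since $s-\tau=(s-\tau)^+-w$, we can rewrite \eqref{eq:back} as
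\begin{equation}\label{eq:x}
x_i=u_i+(s-\tau)^+-k_iw,
\end{equation}
where
\[
u_1:=-a_2,\quad k_1:=1+\theta,\qquad u_2:=a_1+2\tau,\quad k_2:=1-\theta .
\]
Here $u_i$ depends only on the other user. Put $\lambda_i:=\gamma\theta/(2k_i)$ if $k_i>0$, and $\lambda_i:=\infty$ otherwise. That is,
\[
\lambda_1=\frac{\gamma\alpha}{2\beta},\qquad
\lambda_2=\begin{cases}\dfrac{\gamma\alpha}{2(\beta-2\alpha)}, & \alpha<\beta/2,\\[2mm] \infty, & \alpha\ge\beta/2 .\end{cases}
\]
We shall need one elementary function,
\[
f_{\lambda,u}(x):=x^2+2\lambda(u-x)^+,\qquad 0\le\lambda<\infty .
\]
It is strictly convex, with derivative $2(x-\lambda)$ for $x<u$ and $2x$ for $x>u$. Its minimiser on $\mathbb{R}$ is therefore $\min\{\lambda,u^+\}$.

\begin{lemma}\label{lem:BR}
If $\alpha<\beta/2$ or $\gamma>0$, then each user $i$ has a unique optimal gap given the other's arrival time, and $s$ is that gap if and only if
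\begin{equation}\label{eq:rule}
\begin{cases}
x_i=0 & \text{when } s>\tau,\\
0\le x_i\le\lambda_i & \text{when } s=\tau,\\
x_i=\lambda_i & \text{when } 0<s<\tau,\\
x_i\ge\lambda_i & \text{when } s=0 .
\end{cases}
\end{equation}
If $\alpha\ge\beta/2$ and $\gamma=0$, then a gap is optimal for user 2 if and only if $x_2=u_2^+$.
\end{lemma}

\begin{proof}
Suppose that $k_i>0$. By \eqref{eq:x}, $s\mapsto x_i$ is an increasing bijection from $[0,\infty)$ to $[u_i-k_i\tau,\infty)$ that sends $\tau$ to $u_i$, and $k_iw=(u_i-x_i)^+$. Hence $c_i=\gamma\tau+f_{\lambda_i,u_i}(x_i)$, which has a unique minimiser on this half-line. The lines of \eqref{eq:rule} are its first order conditions to the right of the kink, at the kink, to its left, and at the endpoint.

Otherwise $i=2$ and $\alpha\ge\beta/2$. Now \eqref{eq:x} gives $x_2\ge u_2$, so $c_2\ge\gamma\tau+(u_2^+)^2$, with equality if and only if $x_2=u_2^+$ and $\gamma w=0$. Equality is attained at $s=\tau+(-u_2)^+$. If $\gamma>0$ it is attained only there, and this is what \eqref{eq:rule} says when $\lambda_2=\infty$.
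\end{proof}

To express the response of user 2 as an arrival time, note that for $k_2>0$ he chooses $x_2=\max\{u_2-k_2\tau,\min\{\lambda_2,u_2^+\}\}$. By \eqref{eq:x}, he arrives at
\begin{equation}\label{eq:b2}
b_2(a_1):=\max\{-\tau,\,a_1+\tau\}-\min\left\{\tau,\ \frac{(a_1+2\tau-\lambda_2)^+}{1-\theta}\right\}.
\end{equation}
For $\alpha\ge\beta/2$ we define $b_2$ by omitting the subtracted term, which gives the optimal gap found in the proof.

\begin{proposition}[cf.\ {\cite[Proposition 4.1]{RHV2016}}]\label{prop:SPNE}
In the sequential game, with the tie rule, the following hold.
\begin{enumerate}
\item User 2 plays $b_2$. The only freedom arises when $\gamma=0$, $\alpha\ge\frac\beta2$ and $a_1\le-\frac2\beta$, where he may choose any arrival that gives $d_2=0$.
\item Let $\gamma=0$.
\begin{enumerate}
\item For $\alpha<\frac\beta2$ the SPNE is unique, with $a_1=a_2=-\frac1{\beta-\alpha}$.
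\item For $\alpha\ge\frac\beta2$ there are exactly two SPNE paths: $a_1=a_2=-\frac1{\beta-\alpha}$, with costs $(0,0)$, and $(a_1,a_2)=(-\frac1\beta,0)$, with costs $(0,\frac1{\beta^2})$.
\end{enumerate}
\item Let $\gamma>0$. The SPNE is unique, and its path is given by \eqref{eq:back} with
\begin{equation}\label{eq:SPNE}
x_1=\min\left\{\frac{\gamma\theta}{2},\,(\tau-\lambda_2)^+\right\},\qquad x_2=\min\{\lambda_2,\tau\}.
\end{equation}
\begin{enumerate}
\item For $\alpha<\frac\beta2$ we have $-\frac2\beta<a_1\le-\frac1\beta$.
\item For $\alpha\ge\frac\beta2$ the path is $(-\frac1\beta,0)$, with costs $(\frac\gamma\beta,\frac1{\beta^2}+\frac\gamma\beta)$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
If $\alpha<\beta/2$ or $\gamma>0$, part 1 has just been shown. Otherwise the condition is $x_2=u_2^+$. For $u_2\le0$ this says $d_2=0$. For $u_2>0$ it gives $s=\tau$, by \eqref{eq:x} if $k_2<0$ and by the tie rule if $k_2=0$.

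Let $\alpha\ge\beta/2$. The arrival $a_1=-\tau$ is answered by $a_2=0$, and gives user 1 the least possible cost, $\gamma\tau$. Thus the SPNE paths are the pairs allowed by part 1 in which $x_1=0$ and $\gamma w=0$. If $\gamma>0$ this forces $a_1=-\tau$, so $\mathbf{x}=(0,\tau)$. If $\gamma=0$, part 1 gives $x_2=0$ or $s=\tau$, so $\mathbf{x}=(0,0)$ or $\mathbf{x}=(0,\tau)$. Both are allowed, the former because it has $a_1=-(1+\theta)\tau\le-2\tau$. The arrivals and costs follow from \eqref{eq:back} and \eqref{eq:cost}.

Let $\alpha<\beta/2$. User 1 chooses among the points that satisfy \eqref{eq:rule} for $i=2$. As $x_1=s-x_2$, the four lines are parametrised by $x_1$ ranging over
\[
(\tau,\infty),\qquad[\tau-\lambda_2,\tau],\qquad(-\lambda_2,\tau-\lambda_2),\qquad(-\infty,-\lambda_2],
\]
with $w=0$, $0$, $\tau-\lambda_2-x_1$ and $\tau$, respectively. So each real $x_1$ comes from exactly one $a_1$, and
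\[
w=\min\{\tau,(\tau-\lambda_2-x_1)^+\}.
\]
Since $w$ is non-increasing in $x_1$, any $x_1<0$ costs more than $x_1=0$. For $x_1\ge0$ we have $c_1=\gamma\tau+f_{\gamma\theta/2,\,\tau-\lambda_2}(x_1)$, whose unique minimiser is the $x_1$ in \eqref{eq:SPNE}. At this point $s\le\tau$ and $x_1+w=(\tau-\lambda_2)^+$, so $x_2=\tau-w-x_1=\min\{\lambda_2,\tau\}$. If $\gamma=0$ then $\mathbf{x}=(0,0)$, which is 2(a). If $\gamma>0$ then $0\le x_1+\theta w\le x_1+w<\tau$, and \eqref{eq:back} gives 3(a).
\end{proof}

In the simultaneous game we apply \eqref{eq:rule} to both users at once.

\begin{proposition}[cf.\ {\cite[Proposition 4.2]{RHV2016}}]\label{prop:CNE}
In the simultaneous game, with the tie rule, the following is a complete list of the CNE.
\begin{enumerate}
\item Let $\gamma=0$.
\begin{enumerate}
\item For $\alpha<\frac\beta2$: the pair $a_1=a_2=-\frac1{\beta-\alpha}$.
\item For $\alpha\ge\frac\beta2$: that pair and $(-\frac1\beta,0)$.
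\end{enumerate}
\item Let $\gamma>0$.
\begin{enumerate}
\item For $\alpha<\frac\beta2$ and $\gamma\le\frac{\beta-2\alpha}{\alpha(\beta-\alpha)}$: the pair
\[
a_1=-\frac1{\beta-\alpha}-\frac{\gamma\alpha(\beta-4\alpha)}{2\beta(\beta-2\alpha)},\qquad
a_2=-\frac1{\beta-\alpha}+\frac{\gamma\alpha(\beta+2\alpha)}{2\beta(\beta-2\alpha)} .
\]
\item Otherwise: all pairs with
\[
a_1=a_2-\frac1\beta,\qquad
-\min\left\{\frac{\gamma\alpha}{2\beta},\frac1\beta\right\}\le a_2\le-\left(\frac1\beta-\lambda_2\right)^+ .
\]
For $\alpha\ge\frac\beta2$ the upper bound is $0$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma=0$ and $\alpha\ge\beta/2$. Given $a_2$, the departure time of user 1 is continuous in his choice and unbounded in both directions, so he is best responding if and only if $x_1=0$. The CNE are therefore the two pairs found in the previous proof, which is 1(b).

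Now let $\alpha<\beta/2$ or $\gamma>0$. If user 2 is best responding then $d_2\ge0$, by \eqref{eq:rule}. By naming a time $a\ge a_2$, user 1 would travel for the maximal time $(1+\theta)\tau$ and depart at $a+(1+\theta)\tau\ge d_2\ge0$. His cost thus increases on $[a_2,\infty)$, and deviations beyond $a_2$ can be ignored. Hence a pair is a CNE if and only if \eqref{eq:rule} holds for both users.

Add the two conditions and use $x_1+x_2=s$. The case $s>\tau$ is impossible. The case $s=0$ forces $x_i=\lambda_i=0$ for both users, so it merges with the case $0<s<\tau$. The CNE are thus given by
\begin{equation}\label{eq:CNE}
\begin{aligned}
&\mathbf{x}=(\lambda_1,\lambda_2) &&\text{with } \lambda_1+\lambda_2<\tau,\quad\text{or}\\
&\mathbf{x}\in[0,\lambda_1]\times[0,\lambda_2] &&\text{with } x_1+x_2=\tau .
\end{aligned}
\end{equation}

It remains to return to arrival times. For $\alpha<\beta/2$ we have $\lambda_1+\lambda_2=\tau\gamma\alpha(\beta-\alpha)/(\beta-2\alpha)$, so $\lambda_1+\lambda_2\le\tau$ precisely in cases 1(a) and 2(a). There the only solution of \eqref{eq:CNE} is $(\lambda_1,\lambda_2)$. Its travel time is
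\[
\tau+\theta(\tau-\lambda_1-\lambda_2)=\frac1{\beta-\alpha}-\frac{\gamma\alpha^2}{\beta(\beta-2\alpha)},
\]
and \eqref{eq:back} gives the stated arrivals. In case 2(b) only the second line of \eqref{eq:CNE} applies. It says that $s=\tau$ and $(\tau-\lambda_2)^+\le x_1\le\min\{\lambda_1,\tau\}$, and then $a_2=-x_1$.
\end{proof}

\begin{remark}\label{rem:tie}
Neither proposition holds without the tie rule. Let $\alpha=\beta/2$ and $\gamma=0$, and allow every best response. By Lemma \ref{lem:BR} and \eqref{eq:x}, if $u_2\ge0$ then user 2 may choose any $s\in[0,\tau]$, and $x_1=s-u_2$. If $u_2<0$ then his response gives $x_1=\tau-u_2>\tau$.

The CNE are again those of these pairs that have $x_1=0$. They form the segment $(a_1,a_2)=(s-2\tau,2s-2\tau)$, $0\le s\le\tau$, whose endpoints are the two pairs in Proposition \ref{prop:CNE}. In the sequential game user 1 can guarantee $|x_1|\le\tau/2$ by choosing $u_2=\tau/2$, while user 2 can meet every deviation with a best response for which $|x_1|\ge\tau/2$. Hence the SPNE paths are exactly the pairs with $a_1\ge-2\tau$, $0\le s\le\tau$ and $|d_1|\le\tau/2$.
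\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
We have obtained both two-user characterisations of \cite{RHV2016} from Lemma \ref{lem:BR}, which also explains their form. For $\gamma>0$, the number $\lambda_i$ is the largest deviation that user $i$ will voluntarily accept in order to reduce the overlap, and removing the overlap requires a total deviation of $\tau$. If $\lambda_1+\lambda_2\le\tau$ then both users go to their limits, and the CNE is unique. Otherwise every division of $\tau$ that respects the two limits is a CNE. A leader who moves first leaves as much of $\tau$ as possible to the follower, which is the second formula in \eqref{eq:SPNE}.

The proof rests on the equality of the two travel times. This fails in general for three or more users, and the argument given here does not address the computational difficulties of the larger game that are discussed in \cite{RHV2016}.

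\end{document}
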